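# A short proof of a nonsmooth min–max principle

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of Ghoussoub's min–max principle for functionals $\Phi+\psi$, where $\Phi$ is locally Lipschitz continuous and $\psi$ is convex, proper, lower semicontinuous, and continuous on the compact sets on which it is bounded. The proof iterates one continuous descent map and applies Dini's theorem. It needs neither Ekeland's principle nor a flow, and it yields Palais–Smale and Cerami sequences alike. The Cerami version stated by Livrea and Molica Bisci is false as printed. We prove it with the distances that locate the sequence divided by $1+\|x_n\|$, and we show that this order of growth is optimal. The printed conclusions follow when the Cerami condition holds at the min–max level.

**Keywords** Nonsmooth critical point theory · Min–max principle · Cerami condition · Caristi map

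**Mathematics Subject Classification** 58E05 · 49J35

## 1 Introduction

The mountain pass theorem of Ambrosetti and Rabinowitz [1] remains valid under much weaker hypotheses than the original ones. Three kinds of improvement concern us here:

(a) the min–max level may coincide with the boundary level;

(b) the functional $f$ need not be differentiable;

(c) the Palais–Smale condition may be replaced by Cerami's condition [5].

For smooth functionals, (a) was treated by Pucci and Serrin [22], Ghoussoub and Preiss [12], and Du [9]. Ghoussoub [11] gave it a general form in terms of homotopy-stable families and dual sets.

As to (b), the theories of Chang [6] and Szulkin [24] are both contained in that of Motreanu and Panagiotopoulos [20], where $f$ is a locally Lipschitz continuous function plus a convex, proper, lower semicontinuous one. In this setting, (a) was studied by Marano and Motreanu [18] and by Livrea and Marano [15]. For (c) with nonsmooth $f$, see [13, 16, 19].

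Livrea and Molica Bisci [17] combined the three directions. Their Theorem 3.1 asserts the existence of a Cerami sequence $\{x_n\}$ at the min–max level that avoids the boundary and approaches a given min-maxing sequence of sets $A_n$. In the limiting case (a), it is also asserted to approach the dual set $F$. Their Theorem 3.2 deduces the existence of a critical point.

The purpose of this paper is to give a short proof of these results. A correction is needed first, because **neither theorem is true exactly as printed** (Sect. 4). Under the hypotheses of [17], with a finite min–max level, we prove the following.

- Theorem 3.1 of [17] holds with $d(x_n,A_n)$ and $d(x_n,F)$ divided by $1+\|x_n\|$. No sublinear denominator will do.
- The undivided distances tend to zero if $f$ satisfies the Cerami condition at the min–max level, or if $\bigcup_nA_n$ is bounded, or, in the limiting case, if $F$ is bounded.
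- Theorem 3.2 of [17] holds as printed, except in the limiting case with $F$ unbounded. There the Cerami condition around $F$ has to be formulated with the divided distance.

The form of this correction is not new. Stuart [23] showed, for $C^1$ mountain pass problems, that Cerami sequences cannot in general be located in norm, and he used the divided distance instead. For $\psi=0$, Livrea and Marano [16] obtained the principle with a geodesic distance, assuming $F$ bounded for the critical point result in the limiting case; see also [14].

Our contribution is the proof. The arguments of [11, 15, 17] apply Ekeland's principle in a space of homotopies. They then study the set where a penalized functional attains its maximum on the almost optimal competitor, deform near that set, and pass to a cluster point of perturbed maximizers. In [17] this is done separately for the two cases. The proofs of Ghoussoub–Preiss type theorems in [3, 14] also rest on Ekeland's principle.

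We use none of these steps. We construct one continuous map $T$ that lowers the functional in proportion to the distance moved, so that its orbits converge to fixed points. If some limit lies above the min–max level, it is the almost critical point we want. Otherwise Dini's theorem makes the convergence uniform, and the limit map contradicts the duality assumption. One argument covers both cases and both compactness conditions.

Several ingredients are borrowed. The inequality satisfied by $T$ is Caristi's [4]. Iterating a length- or energy-decreasing map in a min–max problem goes back to Birkhoff [2], and [21] gives an abstract min–max scheme based on such a map. Retracting onto a sublevel set by a limit of descending trajectories is the idea of the second deformation lemma (see [8]). The use of convex combinations to control $\psi$ comes from [24], and penalization by distance functions from [11, 12].

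Section 2 constructs and iterates $T$. Section 3 contains the min–max principle and its consequences, and Sect. 4 the counterexamples.

## 2 Some preliminaries

Throughout, $(X,\|\cdot\|)$ is a real Banach space, $[x,x']$ is the segment joining $x$ to $x'$, and $d(x,V)=\inf_{z\in V}\|x-z\|$, with $d(x,\emptyset)=+\infty$. For a locally Lipschitz continuous $\Phi:X\to\mathbb R$, put
$$\Phi^0(x;v):=\limsup_{x'\to x,\ \lambda\to0^+}\frac{\Phi(x'+\lambda v)-\Phi(x')}{\lambda}.$$
Clearly $(\Phi_1+\Phi_2)^0\le\Phi_1^0+\Phi_2^0$. Besides partitions of unity on metric spaces, we use only the following classical facts.

- The function $\Phi^0$ is finite, upper semicontinuous on $X\times X$, and sublinear in $v$ [7, Proposition 2.1.1].
- (Lebourg) For all $x,x'\in X$ there is $z\in[x,x']$ with $\Phi(x')-\Phi(x)\le\Phi^0(z;x'-x)$ [7, Theorem 2.3.7].
- (Dugundji) A continuous map from a closed subset of $X$ into $X$ has a continuous extension to $X$ [10].
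- (Dini) A nonincreasing sequence of continuous functions on a compact space that converges pointwise to a constant converges uniformly.

Our structural hypothesis is the one called $(\mathrm H'_f)$ in [17].

**(H)** $f=\Phi+\psi$, where $\Phi:X\to\mathbb R$ is locally Lipschitz continuous and $\psi:X\to\mathbb R\cup\{+\infty\}$ is convex, proper, and lower semicontinuous. The restriction of $\psi$ to any compact set on which it is bounded above is continuous.

Thus $f$ is lower semicontinuous, and it is continuous on each compact set on which it is bounded above. Write $D_\psi:=\{x:\psi(x)<+\infty\}$.

A *weight* is a 1-Lipschitz function $w:X\to[1,+\infty)$. The two main examples are $w\equiv1$ and $w(x)=1+\|x\|$. Given a weight and $\epsilon\ge0$, we call $x\in D_\psi$ an *$\epsilon$-critical point* of $f$ if
$$w(x)\big(\Phi^0(x;y-x)+\psi(y)-\psi(x)\big)\ge-\epsilon\|y-x\|\qquad\forall y\in X.$$
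For $\epsilon=0$ this defines the *critical points*. Those with $f(x)=c$ form the set $K_c(f)$.

A *Cerami sequence at level $c$* is a sequence $\{x_n\}$ such that $f(x_n)\to c$ and $x_n$ is $\epsilon_n$-critical for $w(x)=1+\|x\|$, where $\epsilon_n\to0^+$. For a nonempty closed set $S$, we consider three conditions.

- $(\mathrm C)_c$: Each Cerami sequence at level $c$ has a convergent subsequence.
- $(\mathrm C)^*_{S,c}$: The same, for sequences with $d(x_n,S)/(1+\|x_n\|)\to0$.
- $(\mathrm C)_{S,c}$: The same, for sequences with $d(x_n,S)\to0$.

Each condition implies the next. The last two are equivalent for bounded $S$, because $d(x_n,S)/(1+\|x_n\|)\to0$ then forces $\{x_n\}$ to be bounded.

For the rest of this section a weight $w$ is fixed.

**Lemma 2.1** *Assume (H). Let $\Omega\subseteq X$ be open and let $\epsilon>0$. There is a continuous map $T:X\to X$ such that:*

$(\mathrm i_1)$ *$T$ is the identity outside $\Omega$, $T(\Omega)\subseteq\Omega$, and every fixed point of $T$ in $\Omega$ is $\epsilon$-critical.*

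$(\mathrm i_2)$ *$f(Tx)+\epsilon\|Tx-x\|/w(x)\le f(x)$ for all $x\in X$.*

*Proof* For $y\in D_\psi$ define
$$E_y(x,z):=\Phi^0(z;y-x)+\psi(y)+\epsilon\frac{\|y-x\|}{w(x)},\qquad W_y:=\{(x,z)\in\Omega\times\Omega:E_y(x,z)<\psi(x)\}.$$
The expression $E_y(x,z)$ is convex in $y$ and upper semicontinuous in $(x,z)$. In particular, $W_y$ is open. Give $X\times X$ the maximum norm, and set
$$r_y(x):=\min\big\{1,\ d\big((x,x),(X\times X)\setminus W_y\big)\big\},\qquad r:=\sup_{y\in D_\psi}r_y .$$
These functions are 1-Lipschitz. The open set $U:=\{r>0\}$ consists exactly of the points of $\Omega$ that are not $\epsilon$-critical.

The open sets $\{r_y>r/2\}$ cover $U$. Take a locally finite partition of unity $\{\rho_y\}$ on $U$ subordinate to this cover, and define a continuous map $\xi:U\to D_\psi$ by $\xi(x):=\sum_y\rho_y(x)\,y$. If $x\in U$ and $\|z-x\|\le r(x)/2$, then $(x,z)\in W_y$ for every $y$ with $\rho_y(x)>0$. By convexity,
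$$z\in\Omega\quad\text{and}\quad E_{\xi(x)}(x,z)<\psi(x)\qquad\text{whenever }x\in U,\ \|z-x\|\le r(x)/2.\tag{1}$$
Taking $z=x$ shows that $\xi(x)\ne x$.

Put $Tx:=x$ outside $U$ and, on $U$,
$$Tx:=x+t(x)\big(\xi(x)-x\big),\qquad t(x):=\frac{r(x)}{2+2\|\xi(x)-x\|}\in(0,1).$$
The map $T$ is continuous on $U$. Since $\|Tx-x\|\le r(x)/2$ everywhere, it is also continuous at the points where $r=0$. Its fixed points are the points outside $U$, and $T(U)\subseteq\Omega$ by (1). This proves $(\mathrm i_1)$.

Property $(\mathrm i_2)$ is trivial unless $x\in U\cap D_\psi$. For such $x$, Lebourg's theorem and the convexity of $\psi$ give $z\in[x,Tx]$ with
$$f(Tx)-f(x)\le t(x)\big(\Phi^0(z;\xi(x)-x)+\psi(\xi(x))-\psi(x)\big).$$
By (1), the right-hand side is at most $-\epsilon\,t(x)\|\xi(x)-x\|/w(x)=-\epsilon\|Tx-x\|/w(x)$. □

Iterating $T$ gives the following alternative.

**Theorem 2.1** *Assume (H). Let $c\in\mathbb R$ and $0<\epsilon\le1/4$, and let $A$ be a nonempty compact set with $\sup_Af\le c+2\epsilon^2$. Then at least one of the following holds.*

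$(\mathrm i_3)$ *There are $a\in A$ and an $\epsilon$-critical point $x$ with $c<f(x)\le f(a)$ and $\|x-a\|\le4\epsilon\,w(a)$.*

$(\mathrm i_4)$ *There is a continuous map $R:A\to\{f\le c\}$ that fixes every point of $A\cap\{f\le c\}$.*

*Proof* Let $T$ be given by Lemma 2.1 for the open set $\Omega:=\{f>c\}$. By $(\mathrm i_1)$, inequality $(\mathrm i_2)$ also holds with $h:=\max\{f,c\}$ in place of $f$. Fix $a\in A$, and put $a_k:=T^ka$ and $s_k:=\|a_{k+1}-a_k\|/w(a_k)$. Summing this inequality along the orbit gives
$$\sum_{j\ge k}s_j\le\frac{h(a_k)-c}{\epsilon}\le2\epsilon\le\frac12 .$$
Since $w(a_{k+1})\le(1+s_k)w(a_k)$, we have $w(a_k)\le e^{1/2}w(a)\le2w(a)$ for all $k$. Hence $\{a_k\}$ converges to a point $Ra$, and
$$\|Ra-T^ka\|\le\sum_{j\ge k}s_j\,w(a_j)\le\frac{2w(a)}{\epsilon}\big(h(T^ka)-c\big).\tag{2}$$
In particular $\|Ra-a\|\le4\epsilon\,w(a)$. Moreover, $T(Ra)=Ra$ by continuity, and $f(Ra)\le f(a)$ by lower semicontinuity. So if $f(Ra)>c$ for some $a\in A$, then $(\mathrm i_3)$ holds with $x=Ra$.

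Otherwise $R$ maps $A$ into $\{f\le c\}$, and it fixes $A\cap\{f\le c\}$ because $T$ does. By (H), $f$ is continuous on each of the compact sets $T^k(A)$ and $\{a_k:k\ge0\}\cup\{Ra\}$. Therefore the functions $h\circ T^k$ are continuous on $A$ and decrease pointwise to $h\circ R\equiv c$. By Dini's theorem they converge uniformly. As $w$ is bounded on $A$, (2) shows that $T^k\to R$ uniformly on $A$. Thus $R$ is continuous, and $(\mathrm i_4)$ holds. □

## 3 Existence of critical points

Let $B\subseteq X$ be closed. Following [11], a class $\mathcal F$ of compact subsets of $X$ is a *homotopy-stable family with extended boundary $B$* if $\eta(\{1\}\times A)\in\mathcal F$ whenever $A\in\mathcal F$ and $\eta:[0,1]\times X\to X$ is continuous with $\eta(t,x)=x$ on $(\{0\}\times X)\cup([0,1]\times B)$. We make the same assumptions as [17].

$(\mathrm a_1)$ *The function $f$ satisfies (H), $\mathcal F$ is a homotopy-stable family with extended boundary $B$, and $c:=\inf_{A\in\mathcal F}\sup_Af$ is finite.*

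$(\mathrm a_2)$ *$F$ is a closed set such that $(A\cap F)\setminus B\ne\emptyset$ for all $A\in\mathcal F$, and $\sup_Bf\le\inf_Ff$.*

They imply $\sup_Bf\le\inf_Ff\le c$. In particular, the bound $c>-\infty$, left implicit in [17], is automatic if $B\neq\emptyset$.

**Theorem 3.1** *Assume $(\mathrm a_1)$ and $(\mathrm a_2)$, and let $w$ be a weight. If $\{A_n\}\subseteq\mathcal F$ and $\sup_{A_n}f\to c$, then there is a sequence $\{x_n\}\subseteq X\setminus B$ such that:*

$(\mathrm i_5)$ *$f(x_n)\to c$.*

$(\mathrm i_6)$ *$w(x_n)\big(\Phi^0(x_n;y-x_n)+\psi(y)-\psi(x_n)\big)\ge-\epsilon_n\|y-x_n\|$ for all $n$ and all $y\in X$, where $\epsilon_n\to0^+$.*

$(\mathrm i_7)$ *$d(x_n,F)/w(x_n)\to0$ if $\inf_Ff=c$.*

$(\mathrm i_8)$ *$d(x_n,A_n)/w(x_n)\to0$.*

*Proof* Put $G:=F$ if $\inf_Ff=c$, and $G:=\{f\ge c\}$ otherwise. Then $f\ge c$ on $G$, and every member of $\mathcal F$ meets $G\setminus B$. In the second case this holds because $f<c$ on $B$ and, by (H), a finite supremum of $f$ over a compact set is attained.

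Let $0<\epsilon\le1/12$, and let $A\in\mathcal F$ satisfy $\sup_Af\le c+\epsilon^2$. We shall find a $4\epsilon$-critical point $x\notin B$ of $f$ with
$$|f(x)-c|\le11\epsilon^2,\qquad d(x,G)\le9\epsilon\,w(x),\qquad d(x,A)\le6\epsilon\,w(x).\tag{3}$$
The theorem follows by taking $A=A_n$ and $\epsilon=(\sup_{A_n}f-c)^{1/2}+1/n$ for large $n$. For the finitely many remaining $n$, repeat a later term.

Define
$$N(z):=\min\{\epsilon,d(z,B)\}-d(z,G),\qquad q:=N/w,\qquad g:=(\Phi+\epsilon q)+\psi .$$
The function $N$ is 2-Lipschitz, so $q$ is locally Lipschitz continuous and $g$ satisfies (H). The identity
$$w(z)\big(q(z')-q(z)\big)=N(z')-N(z)+q(z')\big(w(z)-w(z')\big)$$
gives
$$w(z)\,q^0(z;v)\le(2+|q(z)|)\,\|v\|\qquad\forall z,v\in X.\tag{4}$$
Also, $q\le\epsilon$ on $X$, $q\le0$ on $B$, and $q>0$ on $G\setminus B$. Hence
$$\sup_Ag\le c+2\epsilon^2,\qquad g\le c\ \text{ on }B,\qquad g>c\ \text{ on }G\setminus B.$$

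Apply Theorem 2.1 to $g$, and suppose that $(\mathrm i_4)$ holds. Then $R$ fixes $A\cap B$. Extend it by the identity on $B$, and then, by Dugundji's theorem, from $A\cup B$ to a continuous map $X\to X$. The homotopy $\eta(t,z):=(1-t)z+tRz$ shows that $R(A)\in\mathcal F$. So $R(A)$ meets $G\setminus B$, which is impossible because $g\le c$ on $R(A)$.

Thus $(\mathrm i_3)$ holds: there are $a\in A$ and an $\epsilon$-critical point $x$ of $g$ with
$$c<g(x)\le g(a)\le c+2\epsilon^2,\qquad\|x-a\|\le4\epsilon\,w(a).$$
In particular $x\notin B$. From $g(a)>c$ and $f(a)\le c+\epsilon^2$ we get $q(a)>-\epsilon$, whence $d(a,G)\le2\epsilon\,w(a)$. Since $w(x)\ge(1-4\epsilon)w(a)\ge\frac23w(a)$, the two distance estimates in (3) follow.

The first of these gives $|q(x)|\le9\epsilon<1$. Therefore $|f(x)-c|\le|g(x)-c|+\epsilon|q(x)|\le11\epsilon^2$. Finally, $(\Phi+\epsilon q)^0\le\Phi^0+\epsilon q^0$ and (4) show that $x$ is $4\epsilon$-critical for $f$. □

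For $w\equiv1$ this is the Palais–Smale form of the principle (cf. [15]). For $w(x)=1+\|x\|$ it is [17, Theorem 3.1], except for the denominators in $(\mathrm i_7)$ and $(\mathrm i_8)$. (The limit in $(\mathrm i_7)$ is printed there as $c$, a misprint for $0$.) The denominators can be removed in the following situations.

**Corollary 3.1** *In Theorem 3.1 let $w(x)=1+\|x\|$. Suppose that $(\mathrm C)_c$ holds, or that $\bigcup_nA_n$ is bounded, or that $\inf_Ff=c$ and $F$ is bounded. Then $d(x_n,A_n)\to0$, and $d(x_n,F)\to0$ if $\inf_Ff=c$.*

*Proof* It suffices to show that $\{x_n\}$ is bounded. Under $(\mathrm C)_c$, each of its subsequences has a convergent subsequence. In the other two cases, $(\mathrm i_8)$ or $(\mathrm i_7)$ gives $\|x_n\|\le M+o(1)(1+\|x_n\|)$ for some constant $M$. □

**Theorem 3.2** *Assume $(\mathrm a_1)$ and $(\mathrm a_2)$.*

1. *If $(\mathrm C)_c$ holds, then $K_c(f)\ne\emptyset$.*
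2. *If $\inf_Ff=c$ and $(\mathrm C)^*_{F,c}$ holds, then $K_c(f)\cap F\ne\emptyset$. The condition $(\mathrm C)^*_{F,c}$ is satisfied if $(\mathrm C)_c$ holds, or if $F$ is bounded and $(\mathrm C)_{F,c}$ holds.*

*Proof* Take $\{x_n\}$ from Theorem 3.1 with $w(x)=1+\|x\|$. In both cases we may pass to a subsequence and assume $x_n\to x$. By lower semicontinuity $f(x)\le c$, so $f$ is bounded above on the compact set $\{x_n:n\in\mathbb N\}\cup\{x\}$. Hence (H) yields $\psi(x_n)\to\psi(x)$ and $f(x)=c$.

Divide $(\mathrm i_6)$ by $w(x_n)$ and let $n\to\infty$. The upper semicontinuity of $\Phi^0$ shows that $x$ is a critical point. In the second case, $(\mathrm i_7)$ gives $d(x,F)=0$, so $x\in F$. □

*Remark 3.1* Let $Q$ be compact, let $Q_0\subseteq Q$ be closed, and let $\gamma_0:Q_0\to X$ be continuous. The images $\gamma(Q)$ of the continuous extensions $\gamma:Q\to X$ of $\gamma_0$ form a homotopy-stable family with extended boundary $\gamma_0(Q_0)$. So Theorem 3.2 gives [17, Theorem 3.3] with $(\mathrm C)^*_{F,c}$ in place of $(\mathrm C)_{F,c}$. The application in [17, Sect. 4] invokes that theorem with $(\mathrm C)_c$ at every level, so it is not affected by this change.

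## 4 Two examples

Let $\omega:[0,+\infty)\to[1,+\infty)$ be any 1-Lipschitz function with $\omega(r)/r\to0$ as $r\to+\infty$. We show that, for Cerami sequences, the denominator $1+\|x_n\|$ cannot be replaced by $\omega(\|x_n\|)$ in either $(\mathrm i_7)$ or $(\mathrm i_8)$. The choice $\omega\equiv1$ disproves the printed statements of [17].

In both examples $X$ is the Euclidean plane, with points $x=(s,t)$, and $\psi=0$. The set $B$ is the union of two disjoint curves, and $\mathcal F$ consists of the compact connected sets that meet both curves. This family is homotopy-stable with extended boundary $B$.

*Example 4.1* Let
$$f(s,t):=\frac{\omega(|s|)-|t|}{1+|s|},\qquad B:=\{|t|=\omega(|s|)\},\qquad F:=\{t=\tfrac12\omega(|s|)\}.$$
By connectedness, every member of $\mathcal F$ meets $F$, and $F\cap B=\emptyset$. The segments $\{n\}\times[-\omega(n),\omega(n)]$ show that $c=0=\sup_Bf=\inf_Ff$. Thus $(\mathrm a_1)$ and $(\mathrm a_2)$ hold.

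If $t\ne0$ and $v:=(0,\operatorname{sign}t)$, then
$$(1+\|x\|)\,f^0(x;v)=-\frac{1+\|x\|}{1+|s|}\le-1 .$$
So all critical points, and all but finitely many terms of any Cerami sequence, lie on the axis $t=0$.

Let $x=(s,0)$ be at distance $\delta$ from a point of $F$ with abscissa $s'$. Then $\omega(|s|)\le\omega(|s'|)+|s-s'|\le3\delta$. Hence $d(x,F)\ge\omega(\|x\|)/3$ on the axis, and no Cerami sequence satisfies $d(x_n,F)/\omega(\|x_n\|)\to0$.

In particular, $(\mathrm C)_{F,0}$ holds vacuously. But $K_0(f)=\emptyset$, because $f>0$ on the axis. So both Theorem 3.1 and Theorem 3.2 of [17] fail as printed.

*Example 4.2* Choose $\sigma_n\uparrow+\infty$ such that $3\omega(\sigma_n)\le\sigma_n$ and the intervals $I_n:=[\sigma_n-\omega(\sigma_n),\sigma_n+\omega(\sigma_n)]$ are pairwise disjoint. Let $u:\mathbb R\to(0,1]$ be continuous and piecewise affine, with $u(s)=(s-\sigma_n+2\omega(\sigma_n))/\sigma_n$ on $I_n$. Put
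$$f(s,t):=u(s)-t^2,\qquad B:=\{|t|=1\},\qquad F:=\{t=0\},\qquad A_n:=\{\sigma_n\}\times[-1,1].$$
Then $(\mathrm a_1)$ and $(\mathrm a_2)$ hold with $c=0$, and $\sup_{A_n}f=2\omega(\sigma_n)/\sigma_n\to0$.

Suppose that $x_n=(s_n,t_n)$ satisfies $d_n:=d(x_n,A_n)=o(\omega(\|x_n\|))$. Since $\omega(\|x_n\|)\le\omega(\sigma_n)+1+d_n$, we get $d_n=o(\omega(\sigma_n))$. For large $n$, therefore, $s_n$ is interior to $I_n$, and
$$(1+\|x_n\|)\,\frac{\partial f}{\partial s}(x_n)\ge\frac{s_n}{\sigma_n}\ge\frac23 .$$
Thus $\{x_n\}$ is not a Cerami sequence.

*Remark 4.1* The gap in [17] occurs where inequality (22) of that paper is negated. This gives descent with the constant $5\epsilon M/(1+M)$, whereas the deformation result applied next, [17, Theorem 2.1], requires the constant $5\epsilon M$.
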